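# Radon's lemma and the Helly number of a closed set

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a nonempty set $S\subseteq\mathbb{R}^d$, let $h(S)$ be its Helly number and let $f(S)$ be the supremum of the number of facets of a maximal $S$-free convex set. Conforti and Di Summa proved that $h(S)\le(d+1)f(S)$ whenever $S$ is closed and different from $\mathbb{R}^d$.

We give a short, self-contained proof by Radon's lemma and counting. The same argument proves their bound for families of open convex sets, where $S$ is only required not to be dense. For closed $S$ it yields $h(S)\le\max\{d+1,\,d f(S)\}$. We show that equality holds when $S$ is the complement of the interior of a full-dimensional polyhedron other than $\mathbb{R}^d$.

## 1 Introduction

Throughout, $d\ge1$, $S$ is a nonempty subset of $\mathbb{R}^d$, and $[m]=\{1,\dots,m\}$. Convex sets $C_1,\dots,C_m\subseteq\mathbb{R}^d$ form a *critical family for $S$* if no point of $S$ lies in all of them, while for each $i\in[m]$ some point of $S$ lies in every $C_j$ with $j\ne i$. The supremum of the sizes of such families is the *Helly number* $h(S)$. Allowing only open sets $C_j$ gives the *int-Helly number* $h^\circ(S)$ of Conforti and Di Summa [3].

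A closed convex set is *$S$-free* if it has no point of $S$ in its interior, and *maximal $S$-free* if it is inclusionwise maximal among such sets. The *facet number* $f(S)$ is the supremum of the number of facets of a maximal $S$-free convex set. Here a set that is not a polyhedron counts as having infinitely many facets, and a hyperplane has none. In integer programming, maximal $S$-free sets give rise to cut-generating functions, and $f(S)$ bounds the number of linear pieces of these functions; see [3].

Averkov [1] proves that $f(S)\le h(S)$ for every $S$, with equality when $S$ is discrete. In the other direction, the main result of Conforti and Di Summa [3, Theorem 8 and Corollary 9] is that

$$h^\circ(S)\le(d+1)f(S)\quad\text{if } S \text{ is not dense in } \mathbb{R}^d, \tag{1}$$

$$h(S)\le(d+1)f(S)\quad\text{if } S \text{ is closed and } S\neq\mathbb{R}^d. \tag{2}$$

Closedness cannot be dropped from (2): they exhibit a set $S\subseteq\mathbb{R}^3$ with $f(S)=1$ and $h(S)=\infty$.

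The only earlier proof of (1) and (2) that we know is the one in [3]. It first reduces the problem to half-spaces, and treats the case of an intersection with empty interior by Helly's theorem. In the remaining case it pushes the half-spaces outwards one at a time and encloses the resulting polyhedron in a maximal $S$-free set $Q$. Carathéodory's theorem for cones then expresses each facet inequality of $Q$ that supports this polyhedron through at most $d$ of the relaxed inequalities. Finally, a limiting argument shows that every relaxed inequality is used.

Our proof also encloses a convex set in a maximal $S$-free set $Q$, but it counts points instead of inequalities. A critical family of size $m$ comes with $m$ points of $S$ that witness its minimality. Each of them lies on or beyond a facet hyperplane of $Q$. If $m\ge d+2$, Radon's lemma shows that one facet accounts for at most $d$ of them. This removes the reduction to half-spaces, the relaxation, the multipliers and the limiting argument, and it gives (1) and (2) together.

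Section 2 proves the two standard facts that we use. Section 3 proves (1) and (2) through the bound $\max\{d+1,\,df(S)\}$, which can also be read off from the two cases of the proof in [3]. Section 4, which is not needed for the proof, shows that for $d\ge2$ this bound is attained by closed sets for every positive integer value of $f(S)$.

Several ingredients come from earlier work. Partitioning the witness points is the idea of Radon's proof of Helly's theorem [6]. The set $K(T)$ in (3) below is taken from Hoffman's characterization of $h(S)$ [5]. Thickening a compact set that misses the closed set $S$ is a device of Averkov and Weismantel [2, Lemma 2.1], also used in [3, Theorem 5]. Our final count is in the spirit of the inequality $h(S_1\cup S_2)\le h(S_1)+h(S_2)$ of De Loera et al. [4, Proposition 2.4]. We assume no result from these papers.

## 2 Radon partitions and covers by half-spaces

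We write $\operatorname{conv}$, $\operatorname{int}$ and $\operatorname{cl}$ for convex hull, interior and closure. Recall that a convex set $C$ with nonempty interior satisfies $\operatorname{int}(\operatorname{cl}(C))=\operatorname{int}(C)$ and $\operatorname{cl}(\operatorname{int}(C))=\operatorname{cl}(C)$.

Lemma 1 is due to Radon [6]. Lemma 2 restates the well-known existence of maximal $S$-free sets (see, e.g., [1, Section 3]).

**Lemma 1** *Every set $X$ of $d+2$ points in $\mathbb{R}^d$ can be partitioned into two sets whose convex hulls intersect.*

*Proof.* The points are affinely dependent, so there are reals $\lambda_x$, not all zero, with $\sum_{x\in X}\lambda_x=0$ and $\sum_{x\in X}\lambda_x x=0$. Scale them so that the positive ones sum to $1$. Then both sides of $\sum_{\lambda_x>0}\lambda_x x=\sum_{\lambda_x\le0}(-\lambda_x)x$ are convex combinations. $\square$

**Lemma 2** *Assume that $f(S)$ is finite, and let $U$ be a nonempty open convex set disjoint from $S$. Then $S$ is covered by at most $f(S)$ closed half-spaces, each disjoint from $U$.*

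*Proof.* The family of open convex sets disjoint from $S$ is closed under unions of chains. By Zorn's lemma it has a maximal member $V\supseteq U$. The set $Q=\operatorname{cl}(V)$ has interior $V$, so it is $S$-free. If $Q'\supseteq Q$ is an $S$-free convex set, then $\operatorname{int}(Q')=V$ by the choice of $V$, and so $Q'=Q$.

Thus $Q$ is a full-dimensional maximal $S$-free convex set, and $Q=\{x: a_kx\le b_k,\ k\in[q]\}$ with $q\le f(S)$ and all $a_k\ne0$. The union of the $q$ half-spaces $\{x:a_kx\ge b_k\}$ is $\mathbb{R}^d\setminus V$, which contains $S$ and is disjoint from $U$. $\square$

## 3 Bounding the size of a critical family

For a nonempty finite set $T\subseteq\mathbb{R}^d$, define the compact convex set

$$K(T)=\bigcap_{t\in T}\operatorname{conv}(T\setminus\{t\}). \tag{3}$$

**Theorem 3** *Let $S\subseteq\mathbb{R}^d$ be nonempty with $f(S)$ finite, and let $\{C_1,\dots,C_m\}$ be a critical family for $S$. If $S$ is closed, or if all the sets $C_j$ are open, then*

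$$m\le\max\{d+1,\ d f(S)\}.$$

*Proof.* We assume $m\ge d+2$ and show that $m\le df(S)$. For each $i\in[m]$ choose $t_i\in S\cap\bigcap_{j\ne i}C_j$. Since $t_i\notin C_i$, these points are distinct. Let $T=\{t_1,\dots,t_m\}$ and $K=K(T)$. As $\operatorname{conv}(T\setminus\{t_j\})\subseteq C_j$ for every $j$, we have $K\subseteq\bigcap_j C_j$, and hence $K\cap S=\emptyset$.

**Claim.** *The convex hull of any $d+1$ points of $T$ meets $K$. In particular, $K\neq\emptyset$.*

*Proof of claim.* Add one more point of $T$ to the given ones. By Lemma 1, these $d+2$ points split into disjoint sets $A$ and $B$ with a point $z\in\operatorname{conv}(A)\cap\operatorname{conv}(B)$. Every $t\in T$ is missing from $A$ or from $B$, so $z\in K$. The added point is also missing from $A$ or from $B$, so $z$ lies in the convex hull of the given $d+1$ points. $\diamond$

There is an open convex set $U\supseteq K$ disjoint from $S$. If the $C_j$ are open, take $U=\bigcap_jC_j$. If $S$ is closed, it has distance $\varepsilon>0$ from the compact set $K$, and we take the open $\varepsilon$-neighborhood of $K$.

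By Lemma 2, the set $T\subseteq S$ is covered by at most $f(S)$ half-spaces disjoint from $K$. By the claim, each of them contains at most $d$ points of $T$. Therefore $m\le df(S)$. $\square$

Inequalities (1) and (2) follow.

**Corollary 4 (Conforti and Di Summa [3])** *If $S\subseteq\mathbb{R}^d$ is nonempty and not dense, then $h^\circ(S)\le(d+1)f(S)$. If $S$ is nonempty, closed and different from $\mathbb{R}^d$, then $h(S)\le(d+1)f(S)$.*

*Proof.* We may assume that $f(S)$ is finite. In both cases some open ball is disjoint from $S$. Since $S\ne\emptyset$, Lemma 2 gives $f(S)\ge1$. Hence the bound of Theorem 3 is at most $(d+1)f(S)$. $\square$

## 4 Complements of polyhedra

The count in Theorem 3 suggests how to obtain equality: place $d$ points on each facet of a polyhedron.

**Theorem 5** *Let $Q\subseteq\mathbb{R}^d$ be a full-dimensional polyhedron with $q\ge1$ facets, and let $S=\mathbb{R}^d\setminus\operatorname{int}(Q)$. Then*

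$$f(S)=q\quad\text{and}\quad h(S)=\max\{d+1,\ dq\}.$$

*Proof.* The set $Q$ is $S$-free and contains every full-dimensional $S$-free convex set. Every lower-dimensional convex set lies in a hyperplane, and hyperplanes are $S$-free. So $Q$ is maximal $S$-free, and every other maximal $S$-free convex set is a hyperplane. This gives $f(S)=q$. As $S$ is closed, Theorem 3 gives the upper bound on $h(S)$.

For the lower bound we use two observations. First, if $T\subseteq S$ is nonempty and finite and $K(T)\cap S=\emptyset$, then the sets $\operatorname{conv}(T\setminus\{t\})$, $t\in T$, form a critical family of size $|T|$. Indeed, each $t\in T$ lies in all the sets indexed by the other points. Second, $K(T)=\emptyset$ when $T$ is affinely independent, because all barycentric coordinates of a point of $K(T)$ would vanish.

Since $S$ contains a half-space, it contains $d+1$ affinely independent points. Thus $h(S)\ge d+1$.

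Now choose a set $T_F$ of $d$ affinely independent points in the relative interior of each facet $F$ of $Q$, and let $T$ be the union of these sets. Then $T\subseteq S\cap Q$, $|T|=dq$, and $T\cap F=T_F$ for every facet $F$. Since $F$ is a face of $Q$,

$$\operatorname{conv}(T\setminus\{t\})\cap F=\operatorname{conv}(T_F\setminus\{t\})\quad\text{for all } t\in T_F.$$

Hence $K(T)\cap F\subseteq K(T_F)=\emptyset$. So $K(T)$ is a subset of $Q$ that meets no facet, which means that $K(T)\cap S=\emptyset$. It follows that $h(S)\ge dq$. $\square$

For $d\ge2$ and any $q\ge1$, the polyhedron $\{x\in\mathbb{R}^d: x_2\ge2kx_1-k^2,\ k\in[q]\}$ is full-dimensional and has $q$ facets, one for each of $q$ tangents to the parabola $x_2=x_1^2$. Therefore, for closed sets with $d\ge2$ and $1\le f(S)<\infty$, no bound on $h(S)$ in terms of $d$ and $f(S)$ alone improves on Theorem 3.
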